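# Noise collectors with dependent columns: optimal polytopes from a nonlinear chaos bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of the Noise Collector assumes independent columns, while its fast implementation uses circulant ones. We prove that the geometry behind the method does not require independence. The convex hull of $\Sigma$ jointly Gaussian standard vectors in $\mathbb R^N$ contains, with high probability, a ball of squared radius $2\ln(\Sigma/D)-O(\ln\ln\Sigma)$, where $D$ is an explicit covariance parameter. For block circulant, partial circulant, Toeplitz and Hankel matrices $D=N$, and no vectors of the same length do asymptotically better. This gives the optimal $\ell_1$-quotient property for subsampled random convolutions with any sampling set. For very sparse signals and measurement matrices with flat spectra, it also gives the critical weight of the circulant Noise Collector. The main step is a general inequality, which extends the Gaussian chaos bound of Krahmer, Mendelson and Rauhut from sums of squares to sums of arbitrary functions with two bounded derivatives.

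---

Let $b=\mathcal A\rho+e\in\mathbb R^N$, where $\rho\in\mathbb R^K$ is sparse and the size of the noise $e$ is unknown. Two linear programs estimate $\rho$ without knowing this size. One is basis pursuit,
$$
\rho_*\in\arg\min\|\tilde\rho\|_{\ell_1}\quad\text{subject to }\mathcal A\tilde\rho=b. \tag{1}
$$
The other is the Noise Collector of Moscoso, Novikov, Papanicolaou and Tsogka [1], which uses an auxiliary matrix $\mathcal C\in\mathbb R^{N\times\Sigma}$ with unit columns:
$$
(\rho_\tau,\eta_\tau)\in\arg\min\big(\tau\|\tilde\rho\|_{\ell_1}+\|\eta\|_{\ell_1}\big)\quad\text{subject to }\mathcal A\tilde\rho+\mathcal C\eta=b. \tag{2}
$$
Both rely on representing the noise cheaply as a combination of columns. The cost of a vector $x$ is $\|x\|_{\mathcal C}=\min\{\|\eta\|_{\ell_1}:\mathcal C\eta=x\}$. It is at most $|x|/r$ for all $x$ exactly when the symmetric convex hull of the columns contains the ball of radius $r$. We call the largest such $r$ the inradius.

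For independent Gaussian columns, normalized to unit length, the inradius is of order $\sqrt{\ln(\Sigma/N)/N}$. The matrices used in computations are far from independent. The collector implemented in [1] consists of the cyclic shifts of about $\sqrt N$ vectors, and all columns of a subsampled convolution come from one vector. We determine the inradius for these matrices and bound it for general Gaussian dependence.

Throughout, $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{\psi_2}$ are the Euclidean, operator, Hilbert–Schmidt and subgaussian norms. Scalar functions act on vectors entrywise. The constants $C,c>0$ are absolute unless stated otherwise.

**Main Results.** Let $G$ be an $N\times\Sigma$ matrix with jointly Gaussian entries. Assume that each column $g_j$ is a standard Gaussian vector. Different columns may be correlated in any way. Set
$$
D=\max\big\{\|\mathbb E\,G^{\mathsf T}G\|,\ \|\operatorname{Cov}(G)\|\big\},
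$$
where $\operatorname{Cov}(G)$ is the covariance matrix of the $N\Sigma$ entries. Always $D\ge N$.

**Theorem 1 (Polytopes with dependent vertices):** Suppose that $\Sigma$ exceeds an absolute constant and that
$$
R^2=2\ln(\Sigma/D)-30\ln\ln\Sigma
$$
is positive. With probability at least $1-\exp(-\ln^3\Sigma)$, the convex hull of $g_1,\dots,g_\Sigma$ contains the ball of radius $R$ about the origin.

Call $G$ *Latin* if its entries are taken from a list of independent standard Gaussian variables, and no variable occurs twice in a row or twice in a column. Then $\mathbb E\,G^{\mathsf T}G=NI$. Also, $\|\operatorname{Cov}(G)\|$ is the largest number of occurrences of one variable, which is at most $N$. Hence $D=N$, just as for independent entries. Gaussian Toeplitz and Hankel matrices are Latin. So are concatenations of independent Gaussian circulant blocks, and any $N$ rows of one Gaussian circulant matrix.

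Lemma 2 below supplies a matching upper bound, valid for every matrix. Together the two results show that, for $N\le\Sigma\le N^{O(1)}$, a Latin matrix with normalized columns has inradius $r$ with
$$
Nr^2=2\ln(\Sigma/N)+O(\ln\ln N) \tag{3}
$$
with probability tending to one.

Theorem 1 follows from a statement about arbitrary families of matrices. Let $\gamma_2(\mathcal T)$ be Talagrand's functional of a set $\mathcal T$ of matrices in the operator norm. It is at most $C\int_0^\infty\sqrt{\ln\mathcal N(\theta)}\,d\theta$, where $\mathcal N(\theta)$ is the covering number of $\mathcal T$ at scale $\theta$.

**Theorem 2 (Nonlinear chaos bound):** Let $\mathcal T$ be a set of $n\times d$ matrices whose rows have unit length, with $n\ge3$. Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$, let $\varphi\in C^2(\mathbb R)$, and let $u\ge1$. Put
$$
\Phi(T)=\sum_{j=1}^n\varphi\big((T\xi)_j\big),\qquad m=n\,\mathbb E\varphi(\xi_1),\qquad \Gamma=\gamma_2(\mathcal T)+\sqrt u\,\sup_{T\in\mathcal T}\|T\|.
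$$

(i) If $|\varphi'|,|\varphi''|\le1$, then with probability at least $1-e^{-u}$,
$$
\sup_{T\in\mathcal T}|\Phi(T)-m|\le C\sqrt n\,\Gamma .
$$

(ii) If $\varphi:\mathbb R\to[0,1]$ is nondecreasing and $|\varphi'|,|\varphi''|\le\Lambda\sqrt\varphi$, then with probability at least $1-e^{-u}$,
$$
\sup_{T\in\mathcal T}\Big|\sqrt{1+\Phi(T)}-\sqrt{1+m}\Big|\le C\Lambda\,\Gamma\ln n .
$$

Part (i) has no logarithmic loss. Part (ii) remains accurate when $\varphi$ registers only a tiny fraction of the coordinates, and this is the source of the sharp constant in Theorem 1.

The next two theorems concern the programs (1) and (2). Write $\sigma_M(\rho)$ for the $\ell_1$-distance from $\rho$ to the $M$-sparse vectors. We say that $\mathcal A$ has the null space property of order $M$ if $\|x_S\|_{\ell_1}\le\frac12\|x_{S^c}\|_{\ell_1}$ whenever $\mathcal Ax=0$ and $|S|\le M$.

**Theorem 3 (Noise-blind basis pursuit):** Let $\mathcal A=G/\sqrt N$, where $G$ is an $N\times K$ Latin matrix, $K$ exceeds an absolute constant, and $K\ge N\ln^{30}K$. With probability at least $1-\exp(-\ln^3K)$,
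$$
\|e\|_{\mathcal A}\le\sqrt{N/\ln(K/N)}\;|e|\qquad\text{for all }e\in\mathbb R^N. \tag{4}
$$
If (4) and the null space property of order $M$ hold, then for all $\rho$ and $e$ every solution of (1) satisfies
$$
\|\rho_*-\rho\|_{\ell_1}\le6\,\sigma_M(\rho)+7\sqrt{N/\ln(K/N)}\;|e| .
$$

For the last theorem, fix $\beta>1$ and $q\ge1$, and let $N\to\infty$ with $N\le K\le N^q$. Let $\mathcal C$ be the fast collector of [1]. Its columns are the cyclic shifts of $L=\lceil N^{\beta-1}\rceil$ independent vectors that are uniform on the unit sphere. The noise $e\ne0$ has a uniformly distributed direction, independent of $\mathcal C$. A hat denotes the unitary discrete Fourier transform.

**Theorem 4 (Critical weight of the fast collector):** Let $\mathcal A$ be deterministic with unit columns $a_j$, and let $\rho$ have at most $M$ nonzero entries, where $M\ge1$. Assume that
$$
M\max_{i\ne j}|\langle a_i,a_j\rangle|\to0,\qquad \max_j\|\hat a_j\|_{\ell_\infty}\le\frac{\mu}{\sqrt N},\qquad M\mu^2=o\Big(\frac{\ln N}{\ln\ln N}\Big).
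$$
Put $\tau_*=\sqrt{\ln K/\ln L}$ and fix $\varepsilon\in(0,1)$. The following statements hold with probability tending to one.

(i) If $\tau=(1+\varepsilon)\tau_*$, then every solution of (2) satisfies $\operatorname{supp}\rho_\tau\subseteq\operatorname{supp}\rho$, whatever the level of noise, and
$$
\|\rho_\tau-\rho\|_{\ell_\infty}<(1+2\varepsilon)\,|e|\sqrt{2\ln K/N}.
$$
In particular, the support is exact if the nonzero entries of $\rho$ are at least this large in absolute value.

(ii) If $\tau=(1-\varepsilon)\tau_*$ and $\rho=0$, then $\rho_\tau\neq0$.

**Motivation.** For independent Gaussian columns, the order of the inradius goes back to Gluskin [2]. His theorem has been extended to subgaussian entries [3], to heavy-tailed entries [4], and to very general independent columns [5]. The constant $\sqrt2$ appears for random linear programs with independent entries in [6]. Inequality (4) is the $\ell_1$-quotient property, which Wojtaszczyk [7] used to prove that (1) tolerates noise.

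For structured matrices the available results are more limited; see [8] for bounded orthonormal systems and [9] for rank-one measurements. Bounding the smallest singular value gives at best (4) with $\sqrt N$ in place of $\sqrt{N/\ln(K/N)}$. To our knowledge, the optimal order had not been obtained for partial circulant matrices.

Theorem 2(i) joins two standard tools. When the rows of the random matrix are independent, it is the bound given by symmetrization and the contraction principle [11]. For $\varphi(y)=y^2$ and arbitrary dependence, Krahmer, Mendelson and Rauhut [10] proved the bound $C(\sqrt n\,\Gamma+\Gamma^2)$, which underlies many restricted isometry estimates for structured matrices. The first argument needs independence and the second needs a quadratic form. Theorem 2 needs neither.

The closest nonlinear result that we know is due to Cherapanamjeri and Nelson [12]. They prove uniform convergence of Lipschitz averages for $L$ stacked Hadamard transforms with Gaussian diagonals, with additive error $L^{-1/2}$ up to logarithms. For that ensemble, their theorem yields a radius of about $\sqrt{\ln L}$, as compared with $\sqrt{2\ln L}$ here. Their proof divides the input into groups of coordinates that meet independent Gaussian variables. A general family $\mathcal T$ has no such groups.

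The next section explains the method. All proofs are in the last section.

## Collectors with dependent columns

By duality, Theorem 1 says that $\max_j\langle g_j,z\rangle\ge R$ for every unit vector $z$. Write $G^{\mathsf T}z=T_z\xi$. For a circulant collector $\|T_z\|$ can be as large as $\sqrt N$, which happens when $z$ is constant. Gaussian concentration and a single net of the sphere therefore require $\Sigma\gg N^2$. The choice in [1] is $\Sigma\approx N^{3/2}$.

We show instead that $\Phi(T)-\Phi(T')$ is subgaussian on the scale $\sqrt n\,\|T-T'\|$, however large $\|T\|$ and $\|T'\|$ are. For independent rows this is a form of Schechtman's lemma [14]. We join $T$ to $T'$ by a path of matrices with unit rows, using the rotation device of Maurey and Pisier [15]. The derivative of $\Phi$ along this path is a sum of the following kind.

**Lemma 1 (Decoupling):** Let $T$ and $W$ be $n\times d$ matrices, with $n\ge3$. Assume that the rows of $T$ have unit length, that $\|W\|\le1$, and that each row of $W$ is orthogonal to the corresponding row of $T$. Let $w:\mathbb R\to[0,1]$ be continuous and nondecreasing, and let $\chi\in C^1(\mathbb R)$ satisfy $|\chi|,|\chi'|\le w$. Then
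$$
Z=\sum_{j=1}^n\chi\big((T\xi)_j\big)(W\xi)_j\qquad\text{satisfies}\qquad\bigg\|\frac{Z}{\sqrt{1+|w(T\xi)|^2}}\bigg\|_{\psi_2}\le C\ell,
$$
where $\ell=1$ if $w\equiv1$, and $\ell=\ln n$ otherwise.

The lemma would be immediate if the vectors $T\xi$ and $W\xi$ were independent. Here only coordinates with the same index are independent. This weaker condition says that the vector field $U(x)=W^{\mathsf T}\chi(Tx)$ is divergence free. Since $Z=\langle U(\xi),\xi\rangle$, the change of variables $x\mapsto x-\lambda U(x)$ bounds the exponential moments of $Z$, as long as it is injective. This is the finite-dimensional version of Ramer's formula [16].

Injectivity can fail for the values of $\lambda$ that we need. We restore it by freezing the few directions in which $U$ varies quickly. Their number is comparable to the logarithm of the inverse failure probability, so their contribution to $Z$ can be bounded directly.

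The upper bound in (3) comes from the next lemma. Its proof is the classical argument based on Šidák's inequality, as in [2].

**Lemma 2 (A limit for all collectors):** Let $\mathcal C$ be any matrix with $\Sigma\ge N$ unit columns, and put $t^2=2\ln(\Sigma/N)+4\ln\ln N$. Let $\zeta$ be a standard Gaussian vector in $\mathbb R^N$. For large $N$, with probability at least $1-\exp(-N/\ln^2N)$,
$$
\big||\zeta|-\sqrt N\big|\le\frac{3\sqrt N}{\ln N},\qquad\|\zeta\|_{\mathcal C}\ge\Big(1-\frac C{\ln N}\Big)\frac Nt .
$$
In particular, the inradius is at most $(1+C/\ln N)\,t/\sqrt N$.

A correction of order $\ln\ln\Sigma$ in Theorem 1 is unavoidable. Take $L\approx\sqrt{\ln N}$ circulant blocks. With high probability there is a frequency at which all $L$ generators have Fourier coefficient $o(1)$. The polytope is then thin in the corresponding direction, although $\Sigma/D\to\infty$.

## The Fast Noise Collector

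For independent columns, the theorems of [1] use a weight of order $\sqrt{\ln N}$. Theorem 4 applies to the circulant collector itself, and its critical weight is bounded. The reason is that a dual certificate has length about $\sqrt{N/(2\ln L)}$, so its largest correlation with $K$ incoherent columns is about $\sqrt{\ln K/\ln L}$.

At this weight, (2) detects amplitudes down to $\sigma\sqrt{2\ln K}$, where $\sigma=|e|/\sqrt N$. This is asymptotically the largest correlation of the noise with a column of $\mathcal A$. As with the square-root Lasso [18], $\sigma$ need not be known.

An admissible matrix, for prime $N$, consists of the normalized chirps $x\mapsto\cos(2\pi(kx^2+lx)/N)$ with $1\le k<N/2$ and $0\le l<N$. Gauss sums show that its coherence is $O(N^{-1/2})$ and that $\mu\le2$ for large $N$.

*Remark 1:* The flatness condition and the bound on $M$ are restrictions of our proof. We do not settle support recovery with the circulant collector for every deterministic incoherent $\mathcal A$.

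*Remark 2:* For random $\mathcal A$, neither restriction is needed to exclude false discoveries. Suppose that the columns outside the support are uniform on the sphere and independent of the other data. A dual solution of (2), restricted to the support, is independent of these columns and has length at most $1/r$. It fails to be strictly feasible for them with probability at most $2K\exp(-N\tau^2r^2/2)$. By (3), this tends to zero when $\tau=(1+\varepsilon)\tau_*$, for any sparsity and any noise vector.

## Application to sensing by random convolution

Convolve a signal of length $K$ with a Gaussian pulse and record $N$ of the outputs. The sampling set may be an interval, a regular grid, or any other fixed set. The resulting matrix is Latin, so Theorem 3 applies.

The null space property follows from the restricted isometry estimate of [10], which holds with high probability when $N\ge CM\ln^2M\ln^2K$ and $M\ge2$. For these sparsities, (1) has the same $\ell_1$ error bound under unknown noise as it has for independent Gaussian measurements. For $K\le N^{O(1)}$, Lemma 2 with $\rho=0$ shows that the noise term cannot be improved by more than a constant factor.

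*Remark 3:* Theorem 2(i) also controls $\ell_1$-norms. Apply it to $\varphi(y)=\varepsilon\sqrt{y^2+\varepsilon^2}$ with $0<\varepsilon<1$. If $n\ge C\varepsilon^{-4}\Gamma^2$, then with probability at least $1-e^{-u}$,
$$
\sup_{T\in\mathcal T}\Big|\,n^{-1}\|T\xi\|_{\ell_1}-\sqrt{2/\pi}\,\Big|\le3\varepsilon .
$$
For convolution with $M$-sparse unit vectors, $\gamma_2(\mathcal T)\le C\sqrt M\ln M\ln K$ by [10]. Thus $C\varepsilon^{-4}M\ln^2M\ln^2K$ arbitrary samples give the $\ell_1/\ell_2$ restricted isometry property. It was proved in [13] for random sampling sets and small sparsity.

## Proofs

We use the following published results.

**(F1)** *Generic chaining* [19, Theorem 8.5.5]. If a continuous process satisfies $\|X_T-X_{T'}\|_{\psi_2}\le\|T-T'\|$ on $\mathcal T$, then for $u\ge1$ its oscillation is at most $C(\gamma_2(\mathcal T)+\sqrt u\operatorname{diam}\mathcal T)$ with probability at least $1-e^{-u}$.

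**(F2)** *Row selection* [17]. If $\|H\|\le1$ and $\|H\|_{HS}^2\le k$, where $k\ge1$, then there is a diagonal matrix $Y$ with at most $Ck$ nonzero entries such that $\|(YH)^{\mathsf T}YH-H^{\mathsf T}H\|\le1/2$.

**(F3)** *Gaussian matrix series* [20, Theorem 4.1.1]. For $n\times d$ matrices $T_i$ and independent standard Gaussian variables $\zeta_i$, we have $\mathbb E\|\sum_i\zeta_iT_i\|\le\sqrt{2v\ln(n+d)}$. Here $v=\max\{\|\sum_iT_iT_i^{\mathsf T}\|,\|\sum_iT_i^{\mathsf T}T_i\|\}$.

**(F4)** *Dual Sudakov inequality* [11, Section 3.3]. For any norm $\|\cdot\|_X$ on $\mathbb R^N$, the covering numbers of the Euclidean unit sphere in this norm satisfy $\theta\sqrt{\ln\mathcal N(\theta)}\le C\,\mathbb E\|\zeta\|_X$.

**Proof of Lemma 1:** Fix an integer $k\ge1$. It suffices to show that
$$
\mathbb P\Big(|Z|>C\ell\sqrt k\,\sqrt{1+|w(T\xi)|^2}\Big)\le e^{-k}. \tag{5}
$$

*Step 1: the frozen directions.* Put $B(x)=\operatorname{diag}(w(Tx))\,T$, so that $\|B(x)\|_{HS}=|w(Tx)|$. We cover $\mathbb R^d$ by at most $e^{Ck\ell}$ closed sets $E$. Each comes with a number $a>0$ and an orthogonal projection $P$ of rank at most $Ck$ such that, for all $x\in E$,
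$$
|w(Tx)|\le a\le2\sqrt{1+|w(Tx)|^2},\qquad\|B(x)(I-P)\|\le a/\sqrt k. \tag{6}
$$

If $w\equiv1$, take $E=\mathbb R^d$ and $a=\sqrt n$. Let $P$ project onto the first $\min(k,d)$ right singular vectors of $T$. Then (6) follows from $\|T\|_{HS}^2=n$.

In the general case, fix $x$ and let $a$ be the smallest power of two with $a\ge\max(1,|w(Tx)|)$. Write $B=B(x)$ and $\kappa=a^2/k$. The matrix $H=B(B^{\mathsf T}B+\kappa I)^{-1/2}$ satisfies the hypotheses of (F2). Let $J$ index the nonzero entries of the resulting $Y$, and let $P$ project onto the span of the rows of $T$ indexed by $J$.

If $Py=0$, then $YBy=0$. Testing (F2) on the vector $(B^{\mathsf T}B+\kappa I)^{1/2}y$ gives
$$
|By|^2\le\tfrac12\big(|By|^2+\kappa|y|^2\big).
$$
Hence $|By|^2\le\kappa|y|^2$, which proves (6) at $x$. There are at most $n(n+1)^{Ck}$ possible pairs $(a,J)$. For each pair, let $E$ be the set of all $x$ that satisfy (6).

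*Step 2: a change of variables on $E$.* Fix $E$, $a$ and $P$. Put $Q=I-P$ and $U(x)=W^{\mathsf T}\chi(Tx)$. On $E$ we have $|U|\le a$. For $\lambda=\pm\sqrt k/(4a)$, define
$$
F(x)=x-\lambda QU(x).
$$

We claim that $F$ is injective on $E$. Suppose that $F(x)=F(x')$ with $x,x'\in E$. Then $x-x'=Q(x-x')$. Since $w$ is monotone, $|\chi(s)-\chi(s')|\le(w(s)+w(s'))|s-s'|$ for all real $s,s'$. By (6),
$$
|x-x'|\le|\lambda|\,|\chi(Tx)-\chi(Tx')|\le|\lambda|\big(\|B(x)Q\|+\|B(x')Q\|\big)|x-x'|\le\tfrac12|x-x'|.
$$
Thus $x=x'$.

The Jacobian determinant of $F$ at $x$ equals $\det(I-\lambda V)$, where
$$
V=Q\,\nabla U(x)\,Q,\qquad\nabla U(x)=W^{\mathsf T}\operatorname{diag}(\chi'(Tx))\,T.
$$
For $x\in E$, (6) gives $\|\lambda V\|\le1/4$ and $\|V\|_{HS}\le\|\nabla U(x)\|_{HS}\le a$. If $W_j$ and $T_j$ denote the rows, the orthogonality assumption gives
$$
\operatorname{tr}\nabla U(x)=\sum_j\chi'((Tx)_j)\langle W_j,T_j\rangle=0.
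$$
Therefore $|\operatorname{tr}V|=|\operatorname{tr}(P\,\nabla U(x))|\le a\sqrt{\operatorname{rank}P}$. The power series of the logarithm, with $|\operatorname{tr}V^i|\le\|V\|_{HS}^2\|V\|^{i-2}$ for $i\ge2$, now yields
$$
\ln\det(I-\lambda V)\ge-|\lambda\operatorname{tr}V|-\lambda^2\|V\|_{HS}^2\ge-Ck.
$$

Let $p$ be the standard Gaussian density. The area formula and injectivity imply
$$
1\ge\int_Ep(F(x))\det\nabla F(x)\,dx=\int_Ee^{\lambda\langle QU(x),x\rangle-\lambda^2|QU(x)|^2/2}\det\nabla F(x)\;p(x)\,dx.
$$
Since $\lambda^2|QU|^2\le k/16$ on $E$, we obtain, for both signs of $\lambda$,
$$
\mathbb E\Big[\mathbf 1_E(\xi)\,e^{\lambda\langle QU(\xi),\xi\rangle}\Big]\le e^{Ck}. \tag{7}
$$

*Step 3: the union bound.* On $\{\xi\in E\}$ we have $|Z|\le a|P\xi|+|\langle QU(\xi),\xi\rangle|$. Also $\mathbb E\,e^{|P\xi|^2/4}\le e^{Ck}$. Markov's inequality and (7) give, for $s\ge1$,
$$
\mathbb P\big(\xi\in E,\ |Z|>2sa\ell\sqrt k\big)\le e^{Ck-s^2k\ell^2/4}+2e^{Ck-sk\ell/4}.
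$$
Sum over the at most $e^{Ck\ell}$ sets $E$, use the upper bound on $a$ in (6), and take $s$ to be a large absolute constant. This proves (5). $\Box$

**Proof of Theorem 2:** Fix distinct $T,T'\in\mathcal T$. Put $S=(T+T')/2$ and $\Delta=(T-T')/2$. Their rows satisfy $\langle S_j,\Delta_j\rangle=0$ and $|S_j|^2+|\Delta_j|^2=1$. Hence the $n\times2d$ matrices
$$
T(s)=[\,S+\Delta\cos s\mid\Delta\sin s\,],\qquad0\le s\le\pi,
$$
have unit rows. They join $[T\mid0]$ to $[T'\mid0]$. The derivative $\dot T(s)$ has norm $\|\Delta\|$. Its rows are orthogonal to the corresponding rows of $T(s)$, because the latter have constant length.

Extend $\xi$ to a standard Gaussian vector $\bar\xi\in\mathbb R^{2d}$, and put $\Phi_s=\sum_j\varphi((T(s)\bar\xi)_j)$. Then $\Phi_0=\Phi(T)$, $\Phi_\pi=\Phi(T')$, and
$$
\dot\Phi_s=\sum_j\varphi'\big((T(s)\bar\xi)_j\big)\,(\dot T(s)\bar\xi)_j .
$$
We apply Lemma 1 to $T(s)$ and $W=\dot T(s)/\|\Delta\|$.

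In case (i), take $\chi=\varphi'$ and $w\equiv1$. This gives $\|\dot\Phi_s\|_{\psi_2}\le C\sqrt n\,\|\Delta\|$. Integrating over $s$,
$$
\|\Phi(T)-\Phi(T')\|_{\psi_2}\le C\sqrt n\,\|T-T'\|.
$$
In case (ii), take $\chi=\varphi'/\Lambda$ and $w=\sqrt\varphi$, so that $|w(T(s)\bar\xi)|^2=\Phi_s$. The lemma then bounds the derivative of $\sqrt{1+\Phi_s}$. Integrating,
$$
\big\|\sqrt{1+\Phi(T)}-\sqrt{1+\Phi(T')}\big\|_{\psi_2}\le C\Lambda\ln n\;\|T-T'\|.
$$
By (F1), the oscillations over $\mathcal T$ satisfy the claimed bounds.

It remains to treat one matrix $T_0\in\mathcal T$. In case (i), $\Phi(T_0)$ has mean $m$ and is a $\sqrt n\,\|T_0\|$-Lipschitz function of $\xi$. In case (ii), $\sqrt{1+\Phi(T_0)}$ has $L^2$-norm $\sqrt{1+m}$ and is $\Lambda\|T_0\|$-Lipschitz. Its mean differs from its $L^2$-norm by at most $\Lambda\|T_0\|$, by the Poincaré inequality. Gaussian concentration completes both cases. $\Box$

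**Proof of Theorem 1:** Since $R^2>0$, we have $N\le D\le\Sigma$. Write $G$ as a linear function of a standard Gaussian vector $\xi\in\mathbb R^d$, with $d\le N\Sigma\le\Sigma^2$. Define $\Sigma\times d$ matrices $T_z=\sum_iz_iT_i$ by $T_z\xi=G^{\mathsf T}z$, and let $\mathcal T=\{T_z:|z|=1\}$. These matrices have unit rows because each $g_j$ is standard.

We have $\sum_iT_iT_i^{\mathsf T}=\mathbb E\,G^{\mathsf T}G$. If $\mathbf T$ is obtained by stacking $T_1,\dots,T_N$, then $\mathbf T\mathbf T^{\mathsf T}=\operatorname{Cov}(G)$ and $\mathbf T^{\mathsf T}\mathbf T=\sum_iT_i^{\mathsf T}T_i$. Thus the parameter $v$ in (F3) equals $D$, and $\|T_z\|\le\sqrt D\,|z|$.

Put $\ell=\ln\Sigma$. By (F3), (F4) and the volumetric estimate,
$$
\ln\mathcal N(\theta)\le\min\big\{CD\ell/\theta^2,\ N\ln(1+2\sqrt D/\theta)\big\}.
$$
Use the second bound for $\theta<1$ and the first for $1\le\theta\le2\sqrt D$. The entropy integral gives $\gamma_2(\mathcal T)\le C\sqrt D\,\ell^{3/2}$. With $u=\ell^3$ we therefore have $\Gamma\le C\sqrt D\,\ell^{3/2}$.

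Set
$$
t=\sqrt{R^2+2\ln\ell},\qquad\varphi(y)=\big(1+e^{-\ell^2(y-t)}\big)^{-1}.
$$
Theorem 2(ii) applies with $\Lambda=\ell^4$, and its error is at most $C\sqrt D\,\ell^{13/2}$. On the other hand, $1\le t\le\sqrt{2\ell}$, so
$$
m\ge\tfrac12\Sigma\,\mathbb P(\xi_1\ge t)\ge c\,\Sigma\,t^{-1}e^{-t^2/2}\ge cD\ell^{27/2}.
$$
For large $\Sigma$, the error is less than $\sqrt m/2$. Hence, with probability at least $1-e^{-\ell^3}$, we have $\Phi(T_z)>1$ for every unit vector $z$.

If $\langle g_j,z\rangle\le t-1/\ell$ for all $j$, then $\Phi(T_z)\le\Sigma e^{-\ell}=1$. So on this event $\max_j\langle g_j,z\rangle>t-1/\ell\ge R$ for every unit $z$. The convex hull therefore contains the ball of radius $R$. $\Box$

**Proof of Lemma 2:** Let $c_j$ be the columns of $\mathcal C$, and let $\Omega=\{x:|\langle c_j,x\rangle|\le t\text{ for all }j\}$. Šidák's inequality [22] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Thus
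$$
\mathbb P(\zeta\in\Omega)\ge(1-e^{-t^2/2})^\Sigma\ge\exp(-2N/\ln^2N).
$$
Gaussian concentration for the 1-Lipschitz function $\operatorname{dist}(\cdot,\Omega)$ then shows that its mean is at most $2\sqrt N/\ln N$.

Apply concentration again, to this function and to $|\zeta|$. Outside an event of probability $3\exp(-2N/\ln^2N)$, the stated bound on $|\zeta|$ holds and there is $x\in\Omega$ with $|x-\zeta|\le4\sqrt N/\ln N$. If $\mathcal C\eta=\zeta$, then
$$
t\|\eta\|_{\ell_1}\ge\langle x,\zeta\rangle\ge(1-C/\ln N)N.
$$
The bound on the inradius $r$ follows from $\|\zeta\|_{\mathcal C}\le|\zeta|/r$. $\Box$

To obtain (3), note that for $\Sigma\le N^{O(1)}$ all columns of $G$ have length at most $\sqrt N+\ln N$, with probability tending to one. By Theorem 1, the normalized matrix then has inradius at least $R/(\sqrt N+\ln N)$ whenever $R^2>0$. Otherwise the lower bound in (3) is trivial.

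**Proof of Theorem 3:** The assumption on $K$ gives $R^2\ge\ln(K/N)$ in Theorem 1, which proves (4). Choose $\eta$ with $\mathcal A\eta=e$ and $\|\eta\|_{\ell_1}=\|e\|_{\mathcal A}$. Then $b$ is a noiseless measurement of $\rho+\eta$. Under the null space property, the $\ell_1$ error of basis pursuit on noiseless measurements of any $x$ is at most $6\sigma_M(x)$ [21, Theorem 4.12]. Hence
$$
\|\rho_*-\rho\|_{\ell_1}\le6\sigma_M(\rho+\eta)+\|\eta\|_{\ell_1}\le6\sigma_M(\rho)+7\|\eta\|_{\ell_1}.\qquad\Box
$$

**Proof of Theorem 4:** Constants in this proof may depend on $\beta$, $q$ and $\varepsilon$. Write $e/|e|=\zeta/|\zeta|$, where $\zeta$ is standard Gaussian and independent of $\mathcal C$. Multiplying the data and the signal by $|\zeta|/|e|$, we may assume that $e=\zeta$. This is legitimate because the events below depend on $\rho$ only through its support $S$.

By (3), there is a deterministic $r$ with $Nr^2=2\ln L-C\ln\ln N$ such that the event $\mathcal G$, on which the inradius is at least $r$, has probability tending to one. Put $f(y)=r\sqrt N\,\|y\|_{\mathcal C}$. On $\mathcal G$ this is a $\sqrt N$-Lipschitz norm. Problem (2) becomes
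$$
\min_{\tilde\rho}\ \lambda\|\tilde\rho\|_{\ell_1}+f(b-\mathcal A\tilde\rho),\qquad\lambda=\tau r\sqrt N=\big(\tau/\tau_*-o(1)\big)\sqrt{2\ln K}. \tag{8}
$$
Set $\delta^2=\ln\ln N/\ln N$ and $h=(\varepsilon/20)\sqrt{2\ln K}$.

*Step 1: the gradient at pure noise.* On $\mathcal G$, define $\omega(y)=\nabla f(y)-y$ for almost every $y$. Lemma 2 gives $f(\zeta)\ge(1-C\delta^2)N$ and $|\zeta|^2\le(1+C\delta^2)N$, outside an event of probability $\exp(-N/\ln^2N)$. Since $\langle\nabla f(\zeta),\zeta\rangle=f(\zeta)$, we then have
$$
|\omega(\zeta)|^2\le N+|\zeta|^2-2f(\zeta)\le C\delta^2N.
$$

An orthogonal circulant matrix $O$ commutes with shifts, so $(O\mathcal C,O\zeta)$ has the same law as $(\mathcal C,\zeta)$. This transformation preserves $\mathcal G$ and sends $\omega(\zeta)$ to $O\omega(\zeta)$. Choose $O$ at random, with an independent uniform phase for each conjugate pair of frequencies and a random sign for each self-conjugate frequency.

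For fixed $y$, the variable $\langle a_j,Oy\rangle$ is a sum of independent symmetric bounded terms. The squares of their bounds add up to at most $2\mu^2|y|^2/N$. Hoeffding's inequality gives
$$
\mathbb P\big(\mathcal G,\ |\langle a_j,\omega(\zeta)\rangle|>h\big)\le p_0:=2\exp\Big(-\frac{ch^2}{\mu^2\delta^2}\Big)+\exp\Big(-\frac N{\ln^2N}\Big). \tag{9}
$$
Since $\mu\ge1$ and $M\mu^2\delta^2\to0$, we have $\ln(1/p_0)/(M\ln N)\to\infty$.

*Step 2: all nearby subgradients.* Let $\mathcal X$ be the box of vectors $x$ supported in $S$ with $\|x\|_{\ell_\infty}\le2\lambda$. By incoherence, $|\mathcal Ax|^2\le CM\ln N$ on $\mathcal X$. Choose a $1/N$-net of $\mathcal A\mathcal X$ with at most $N^{CM}$ points $v_0$.

For a fixed vector $v$, the Gaussian shift formula and the Cauchy–Schwarz inequality show that replacing $\zeta$ by $\zeta+v$ in (9) raises the probability to at most $e^{|v|^2/2}\sqrt{p_0}$. We can therefore take a union bound over all $j$ and all $v=v_0\pm a_j$. With probability tending to one, $\mathcal G$ holds and $|\langle a_j,\omega(\zeta+v_0\pm a_j)\rangle|\le h$ for all these choices.

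Let $x\in\mathcal X$ and $z\in\partial f(\zeta+\mathcal Ax)$, and let $v_0$ be a net point nearest to $\mathcal Ax$. Convexity and the Lipschitz bound give
$$
\begin{aligned}
\langle a_j,z\rangle&\le f(\zeta+v_0+a_j)-f(\zeta+v_0)+2/\sqrt N\\
&\le\langle a_j,\nabla f(\zeta+v_0+a_j)\rangle+2/\sqrt N\le\langle a_j,\zeta+\mathcal Ax\rangle+h+2.
\end{aligned}
$$
The same argument applies to $-a_j$. Incoherence gives $\langle a_j,\mathcal Ax\rangle=x_j+o(h)$, uniformly. Hence
$$
|\langle a_j,z\rangle-\langle a_j,\zeta\rangle-x_j|\le2h\qquad\text{for all }j,\ x\in\mathcal X,\ z\in\partial f(\zeta+\mathcal Ax). \tag{10}
$$

*Step 3: the certificate.* With probability tending to one, $|\langle a_j,\zeta\rangle|\le\sqrt{2\ln K}$ for all $j$, and $|\langle a_j,\zeta\rangle|\le h$ for $j\in S$.

Let $\tau=(1+\varepsilon)\tau_*$, and minimize (8) over $\tilde\rho=\rho-x$ with $x\in\mathcal X$. At any minimizer, the optimality conditions provide $z\in\partial f(\zeta+\mathcal Ax)$ such that $\operatorname{sign}(x_j)\langle a_j,z\rangle\le\lambda$ for $j\in S$. By (10),
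$$
\|x\|_{\ell_\infty}\le\lambda+3h<2\lambda. \tag{11}
$$
So the box constraint is inactive. For $j\notin S$, (10) gives $|\langle a_j,z\rangle|\le\sqrt{2\ln K}+2h<\lambda$.

Thus $z$ certifies optimality in the full problem (8), and the strict inequalities force every minimizer to be supported in $S$. The set of minimizers is convex, and those with $x\in\mathcal X$ satisfy (11). It follows that all of them do. Undoing the scaling, with $|\zeta|=(1+o(1))\sqrt N$, proves (i).

For (ii), the correlations of the variables $\langle a_j,\zeta\rangle$ tend to zero uniformly. Slepian's comparison with an equicorrelated vector gives $\max_j\langle a_j,\zeta\rangle\ge(1-o(1))\sqrt{2\ln K}$ with probability tending to one. By (10) at $x=0$, every $z\in\partial f(\zeta)$ then has $\|\mathcal A^{\mathsf T}z\|_{\ell_\infty}>\lambda$. Hence zero is not a minimizer of (8). $\Box$
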